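\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf A short proof of logarithmic stabilization for the weakly coupled wave-plate system with positive energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a wave equation and a hinged plate equation coupled through their displacements, with damping in either one of the two. The coupling and damping coefficients are bounded, nonnegative, and bounded away from zero on a common open set. We give a short, self-contained proof of the exponential resolvent estimate of Fu and L\"u under these assumptions. We deduce their logarithmic decay estimate whenever the energy is positive definite. This condition is missing from their statement, and we show that it is necessary. The resolvent equation is written as a cycle of three Helmholtz equations. One Carleman estimate in the space variable and one use of Green's formula then treat both positions of the damping at once.
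\end{abstract}

\noindent{\bf Key Words}. Indirect damping, wave-plate system, logarithmic decay, Helmholtz equation, Carleman estimate.

\section{Introduction}

On a bounded domain $\Omega\subset\R^n$ whose boundary $\Gamma$ is of class $C^4$, we study the system
\begin{equation}\label{sys}
\begin{cases}
y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Omega,\\
z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Omega,\\
y=z=\Delta z=0&\text{on }\R^+\times\Gamma,\\
(y,y_t,z,z_t)(0)=U_0&\text{in }\Omega.
\end{cases}
\end{equation}
The coupling $c$ and the damping $d$ are nonnegative elements of $L^\infty(\Omega)$. The parameter $\alpha\in\{0,1\}$ selects the damped equation. The other equation can lose energy only through the coupling.

A single damped wave equation is exponentially stable under the geometric control condition \cite{BLR}. With damping on an arbitrary open set, its smooth solutions still decay logarithmically \cite{L}. For weakly coupled systems with one damping, polynomial rates are known under further conditions on the damping and the coupling (see \cite{ACK,Te}). Logarithmic rates, which need only that the damping and coupling regions meet, were obtained by Fu \cite{Fu} for two wave equations and by Fu and L\"u \cite{FL} for \eqref{sys}. Later work treats two plates \cite{Z} and two waves coupled by velocities \cite{CW}.

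By a theorem of Burq \cite{B} (see also \cite{BD}), a bounded semigroup decays logarithmically on the domain of its generator if the resolvent exists and grows at most exponentially on the imaginary axis. For one equation, Burq and Moyano \cite{BM} derive such a bound quickly from a spectral inequality. Their Helmholtz estimate has an exponentially large constant in front of the source, so it cannot absorb a coupling term. For \eqref{sys}, the only earlier proof we know is that of \cite{FL}. It adds a variable and works with one elliptic and two parabolic equations. It then uses Carleman estimates of both types, and removes the unobserved components by a chain of weighted local energy estimates, with a different chain for each value of $\alpha$.

In this paper we stay on $\Omega$. At frequency $\tau$, and up to source terms, the resolvent equation reads
\[
(\Delta+\tau^2)y=cz,\qquad(\Delta+\tau)z=w,\qquad(\Delta-\tau)w=-cy.
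\]
Where $c$ is bounded away from zero, each unknown determines the next one in the cycle $y\to z\to w\to y$. Green's formula therefore passes local smallness around the cycle from any starting point, which makes the value of $\alpha$ irrelevant. Each passage costs a square root, and this only changes the constant in a bound $Ce^{C|\tau|}$. Hence this step needs no weights. A single Carleman estimate for $\Delta+\kappa$, proved below, then spreads the smallness over $\Omega$. The extra variable, the parabolic estimates and the weighted local estimates all disappear. Beyond textbook elliptic and semigroup theory, we quote only the existence of the Fursikov--Imanuvilov weight function.

The individual tools are known, and our contribution is the way they are combined. The factorization of the plate operator is the stationary form of the one in \cite{FL}; see also \cite{H} for the reduction of a plate to second order equations. The Carleman computation follows the method of \cite{FI}, with the large parameter comparable to the frequency as in \cite{B}. Testing one equation with a localized copy of the next unknown is standard for cascade systems \cite{dT}. It is used with weights in \cite{Fu,FL}, and our unweighted version is close to the treatment of coupled elliptic equations in \cite{Le}. We pass from the resolvent to the decay rate by Ingham's convolution argument, as quantified by Chill and Seifert \cite{CS}.

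Section \ref{s2} states the results. Section \ref{s3} contains the Carleman estimate, and Section \ref{s4} applies it to the cyclic system. The main results are proved in Section \ref{s5}.

\section{Statement of the main results}\label{s2}

Our standing assumptions are those of \cite{FL}: $\alpha\in\{0,1\}$, the functions $c,d\in L^\infty(\Omega)$ are nonnegative, and there are open sets $\omega_c,\omega_d\subset\Omega$ and constants $c_0,d_0$ with
\begin{equation}\label{cond}
c\ge c_0>0\ \text{ in }\omega_c,\qquad d\ge d_0>0\ \text{ in }\omega_d,\qquad\omega_c\cap\omega_d\ne\emptyset.
\end{equation}
The letter $C$ stands for positive constants that depend only on these data and on $\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega;\mathbb C)$. On $V=H^2(\Omega)\cap H_0^1(\Omega)$, elliptic regularity gives $\|p\|_{H^2}\le C\|\Delta p\|$.

The state $U=(y,u,z,v)$ belongs to
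\[
H=H^1_0(\Omega)\times L^2(\Omega)\times V\times L^2(\Omega),\qquad
\|U\|_H^2=\|\nabla y\|^2+\|u\|^2+\|\Delta z\|^2+\|v\|^2.
\]
System \eqref{sys} takes the form $U'=\cA U$, where
\begin{align*}
D(\cA)&=\{U\in H:\ y,\ \Delta z,\ v\in V,\ \ u\in H^1_0(\Omega)\},\\
\cA U&=\big(u,\ \Delta y-cz-\alpha du,\ v,\ -\Delta^2z-cy-(1-\alpha)dv\big),
\end{align*}
and $D(\cA)$ carries the graph norm. The operator $\cA$ is a bounded perturbation of a skew-adjoint operator with compact resolvent. Hence it generates a $C_0$-group, and its spectrum consists of eigenvalues. The energy is $E(U)=\frac12Q(U,U)$, where $Q$ is the bounded Hermitian form
\[
Q(U,\tilde U)=(U,\tilde U)_H+(cz,\tilde y)+(cy,\tilde z).
\]
Integration by parts gives, for $U\in D(\cA)$,
\begin{equation}\label{diss}
\Re Q(\cA U,U)=-\int_\Omega d\,|r|^2dx,\qquad\text{where } r=\alpha u+(1-\alpha)v .
\end{equation}
In particular, $E$ does not increase along solutions.

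\begin{theorem}\label{t1}
Assume \eqref{cond}. The estimate
\begin{equation}\label{decay}
\|e^{t\cA}U_0\|_H\le\frac{C}{\log(2+t)}\|U_0\|_{D(\cA)},\qquad\forall\,U_0\in D(\cA),\ \forall\,t>0,
\end{equation}
holds for some $C>0$ if and only if
\begin{equation}\label{pos}
E(U)>0\quad\text{for all }U\in H\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Theorem 2.1]{FL}, estimate \eqref{decay} is stated without \eqref{pos}, and in that form it can fail. Let $-\Delta e_1=\lambda_1e_1$ be the first Dirichlet eigenpair, and take $c\equiv\lambda_1^{3/2}$. Then $(y,z)=(\lambda_1^{1/2}e_1,-e_1)$ is a stationary solution of \eqref{sys} for every $d$. Theorem \ref{t1} gives the decay asserted in \cite{FL} in every case in which it is true. Since $\|y\|\,\|z\|\le\lambda_1^{-3/2}\|\nabla y\|\,\|\Delta z\|$, condition \eqref{pos} holds whenever $\|c\|_{L^\infty}<\lambda_1^{3/2}$.
\end{remark}

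The decay comes from the next result, which is \cite[Theorem 2.2]{FL}. It does not require \eqref{pos}.

\begin{theorem}\label{t2}
Assume \eqref{cond}. For some $C>0$, every $\lambda\in\mathbb C$ with $|\lambda|>1$ and $|\Re\lambda|\le e^{-C|\Im\lambda|}/C$ lies in the resolvent set of $\cA$ and satisfies
\[
\|(\cA-\lambda)^{-1}\|_{\cL(H)}\le Ce^{C|\Im\lambda|}.
\]
\end{theorem}

\section{A Carleman estimate for the Helmholtz operator}\label{s3}

Fix a function $\chi\in C_0^\infty(\omega_c\cap\omega_d;[0,1])$ that equals $1$ on some open ball $\omega_0$. By \cite[Lemma 1.1]{FI}, there is $\psi\in C^2(\overline\Omega)$ with
\begin{equation}\label{psi}
\psi>0\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\Gamma,\qquad\nabla\psi\neq0\ \text{ in }\overline\Omega\setminus\omega_0.
\end{equation}
(It is a Morse function whose critical points have been moved into $\omega_0$ by a diffeomorphism.) Put $\phi=e^{\mu\psi}$ and $\theta=e^{s\phi}$.

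\begin{lemma}\label{car}
There are $\mu,C>0$ such that, for all $\kappa\in\R$, $s\ge C(1+|\kappa|)^{1/2}$ and $p\in V$,
\begin{equation}\label{care}
\|\theta p\|\le Cs^{-3/2}\|\theta(\Delta+\kappa)p\|+C\|\theta\chi^2p\|.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1. Choice of $\mu$.} Let $\phi''$ be the Hessian of $\phi$, and set
\[
m=\mu^2\phi\,(|\nabla\psi|^2+\chi),\qquad b=m-\tfrac12\Delta\phi,\qquad B=\phi''(\nabla\phi,\nabla\phi)-b|\nabla\phi|^2 .
\]
Then $m\in C^1(\overline\Omega)$ and $b,B\in C(\overline\Omega)$. The term $\chi$ in $m$ is what keeps a local gradient term out of \eqref{care}. We have $\nabla\phi=\mu\phi\nabla\psi$ and $\phi''=\mu^2\phi\,(\nabla\psi\otimes\nabla\psi+O(\mu^{-1}))$, uniformly on $\overline\Omega$. Therefore
\[
b=\mu^2\phi\Big(\tfrac12|\nabla\psi|^2+\chi+O(\mu^{-1})\Big),\qquad
B=\mu^2\phi|\nabla\phi|^2\Big(\tfrac12|\nabla\psi|^2-\chi+O(\mu^{-1})\Big).
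\]
By \eqref{psi}, we can fix $\mu$ so large that $\phi''+bI$ is positive definite on all of $\overline\Omega$, and $B>0$ at all points of $\overline\Omega$ where $\chi=0$. By compactness, there are $\delta,C>0$ such that
\begin{equation}\label{conv}
\phi''+bI\ge\delta I,\qquad B\ge\delta-C\chi^4\qquad\text{on }\overline\Omega.
\end{equation}

{\it Step 2. Integration by parts.} We may assume that $p$ is real. Put $q=\theta p\in V$ and $G=\theta(\Delta+\kappa)p$, and define
\[
W=s^2|\nabla\phi|^2+\kappa,\qquad Sq=\Delta q+Wq,\qquad Mq=\nabla\phi\cdot\nabla q+mq .
\]
Expanding $\theta\Delta(\theta^{-1}q)$ gives $Sq-2sMq=G-2sbq$. Taking squared norms, we find
\begin{equation}\label{up}
-(Sq,Mq)\le\frac1{4s}\|G-2sbq\|^2\le s^{-1}\|G\|^2+Cs\|q\|^2 .
\end{equation}
Let $\nu$ be the outward unit normal. On $\Gamma$ we have $q=0$ and $\nabla q=(\partial_\nu q)\nu$, so
\begin{align*}
-(\Delta q,Mq)&=\int_\Omega\Big(\phi''(\nabla q,\nabla q)+b|\nabla q|^2+q\nabla m\cdot\nabla q\Big)dx-\frac12\int_\Gamma\partial_\nu\phi\,(\partial_\nu q)^2d\Gamma,\\
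-(Wq,Mq)&=\int_\Omega\Big(\tfrac12\operatorname{div}(W\nabla\phi)-mW\Big)q^2dx=\int_\Omega(s^2B-\kappa b)\,q^2dx .
\end{align*}
Here $\partial_\nu\phi\le0$ by \eqref{psi}, and $|q\nabla m\cdot\nabla q|\le\delta|\nabla q|^2+Cq^2$. Adding the two identities and using \eqref{conv} and \eqref{up}, we obtain
\[
\delta s^2\|q\|^2\le s^{-1}\|G\|^2+Cs^2\|\chi^2q\|^2+C(1+s+|\kappa|)\|q\|^2 .
\]
The left side absorbs the last term once $s/(1+|\kappa|)^{1/2}$ is large enough. This proves \eqref{care}.
\end{proof}

\section{An observation inequality for a cyclic Helmholtz system}\label{s4}

Let $(a_1,a_2,a_3)=(c,1,-c)$. With indices taken modulo $3$, consider
\begin{equation}\label{cyc}
(\Delta+\kappa_j)p_j=a_jp_{j+1}+h_j\quad\text{in }\Omega,\qquad j=1,2,3,
\end{equation}
where $p_j\in V$, $h_j\in L^2(\Omega)$ and $\kappa_j\in\R$. Any one component, observed on the support of $\chi$, controls the whole solution.

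\begin{theorem}\label{obs}
Assume \eqref{cond}. There is $C>0$ such that, whenever $\rho\ge1$ and $\max_j|\kappa_j|\le\rho^2$, every solution of \eqref{cyc} satisfies
\begin{equation}\label{obse}
\sum_j\|p_j\|_{H^2}\le Ce^{C\rho}\Big(\|\chi^2p_k\|+\sum_j\|h_j\|\Big),\qquad k=1,2,3.
\end{equation}
\end{theorem}

\begin{proof}
Normalize the left side to be $1$, and let $\eps$ be the quantity in parentheses. We may assume $\eps\le1$.

{\it Step 1. From one component to all three.} Test the $j$th equation with $\chi^4p_{j+1}$. By Green's formula,
\[
\int_\Omega a_j\chi^4|p_{j+1}|^2dx=\big(p_j,(\Delta+\kappa_j)(\chi^4p_{j+1})\big)-(h_j,\chi^4p_{j+1}).
\]
On the support of $\chi$, the function $a_j$ has one sign and is bounded away from zero. The derivatives of $\chi^4$ of order at most two are bounded by $C\chi^2$, and $\|p_{j+1}\|_{H^2}\le1$. Hence
\[
\|\chi^2p_{j+1}\|^2\le C\rho^2\|\chi^2p_j\|+C\eps .
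\]
Starting from $\|\chi^2p_k\|\le\eps$ and applying this twice, we get
\begin{equation}\label{loc}
\|\chi^2p_j\|\le C\rho^2\eps^{1/4},\qquad j=1,2,3.
\end{equation}

{\it Step 2. From the support of $\chi$ to $\Omega$.} Apply Lemma \ref{car} to each $p_j$ with $s=K\rho$, where $K$ is large, and add:
\[
\sum_j\|\theta p_j\|\le CK^{-3/2}\sum_j\big(\|\theta p_j\|+\|\theta h_j\|\big)+C\sum_j\|\theta\chi^2p_j\| .
\]
Fix $K$ so that also $CK^{-3/2}\le\frac12$, and absorb the terms $\|\theta p_j\|$. Since $1\le\theta\le e^{C\rho}$, estimate \eqref{loc} gives $\sum_j\|p_j\|\le Ce^{C\rho}\eps^{1/4}$. By \eqref{cyc},
\[
1\le C\sum_j\|\Delta p_j\|\le C\rho^2\sum_j\|p_j\|+C\eps\le Ce^{C\rho}\eps^{1/4}.
\]
Raising this to the fourth power yields \eqref{obse}.
\end{proof}

\section{Proof of the main results}\label{s5}

\begin{proof}[Proof of Theorem \ref{t2}]
{\it Step 1. The imaginary axis.} We claim that, for some $C_0\ge1$,
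\begin{equation}\label{axis}
\|U\|_H\le C_0\tau^{-2}e^{C_0|\tau|}\|(\cA-i\tau)U\|_H,\qquad\forall\,U\in D(\cA),\ \forall\,\tau\in\R\setminus\{0\}.
\end{equation}
Let $\|U\|_H=1$. Write $(\cA-i\tau)U=F=(f^0,f^1,g^0,g^1)$, and put $\eps=\|F\|_H$ and $\rho=1+|\tau|$. Since $\tau^{-2}e^{|\tau|}\ge1$, we may assume $\eps\le1$. We have
\begin{equation}\label{vel}
u=i\tau y+f^0,\qquad v=i\tau z+g^0 .
\end{equation}
With $w=(\Delta+\tau)z\in V$, the two remaining equations become
\[
\begin{cases}
(\Delta+\tau^2)y=cz+h_1,&h_1=f^1+i\tau f^0+\alpha du,\\
(\Delta+\tau)z=w+h_2,&h_2=0,\\
(\Delta-\tau)w=-cy+h_3,&h_3=-g^1-i\tau g^0-(1-\alpha)dv .
\end{cases}
\]
This is \eqref{cyc} for $(p_1,p_2,p_3)=(y,z,w)$.

Since $Q(U,U)$ is real, \eqref{diss} gives $\int_\Omega d\,|r|^2dx=-\Re Q(F,U)\le C\eps$. Hence $\|d\,r\|+\|\chi^2r\|\le C\eps^{1/2}$. Let $p_k$ be the damped component, that is, $y$ if $\alpha=1$ and $z$ if $\alpha=0$. By \eqref{vel} and the formulas for $h_j$,
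\[
\|\chi^2p_k\|\le C|\tau|^{-1}\eps^{1/2},\qquad\sum_j\|h_j\|\le C\rho\,\eps^{1/2}.
\]
Now \eqref{vel} and Theorem \ref{obs} yield
\[
1=\|U\|_H\le C\rho\big(\|y\|_{H^2}+\|z\|_{H^2}\big)+C\eps\le C|\tau|^{-1}e^{C\rho}\eps^{1/2}.
\]
Squaring proves \eqref{axis}.

{\it Step 2. A neighborhood of the axis.} The spectrum of $\cA$ consists of eigenvalues, so \eqref{axis} shows that $\cA-i\tau$ is invertible for real $\tau\ne0$. Take $C=8C_0$, let $\lambda$ be as in the theorem, and put $\tau=\Im\lambda$. Then $|\tau|\ge\frac12$, so $\|(\cA-i\tau)^{-1}\|_{\cL(H)}\le4C_0e^{C_0|\tau|}$. The product of this bound with $|\Re\lambda|$ is at most $\frac12$. By a Neumann series, $\cA-\lambda$ has an inverse of norm at most $8C_0e^{C_0|\tau|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
{\it Step 1. The role of \eqref{pos}.} The identity $Q(U,\cdot)=0$ says that $u=v=0$ and that $\Delta y=cz$, $\Delta^2z=-cy$ hold weakly, with test functions in $H_0^1(\Omega)$ and $V$ respectively. As $\Delta$ is self-adjoint with domain $V$, this is equivalent to $U\in\ker\cA$.

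Suppose that \eqref{decay} holds. For data in $D(\cA)$ the energy is nonincreasing and tends to $0$, so $E\ge0$ on $D(\cA)$, and on $H$ by density. If $E(U)=0$, then $Q(U,\cdot)=0$ by the Cauchy--Schwarz inequality. Thus $U$ is stationary, and \eqref{decay} forces $U=0$. This proves \eqref{pos}.

Assume \eqref{pos} from now on. Then $E(U)\ge\|U\|_H^2/C$. Otherwise there would be unit vectors $U_j$ with $E(U_j)\to0$, converging weakly to some $U$. By Rellich's theorem, $U$ would satisfy $\Re(cy,z)=-\frac12$, so that $U\neq0$ and $E(U)\le0$, a contradiction. It follows from \eqref{diss} that $\sup_{t\ge0}\|e^{t\cA}\|_{\cL(H)}<\infty$. Also $\ker\cA=\{0\}$, so the resolvent is bounded near $0$. Together with \eqref{axis}, this shows that $R(\tau)=(i\tau-\cA)^{-1}$ satisfies
\begin{equation}\label{all}
\|R(\tau)\|_{\cL(H)}\le Ce^{C|\tau|},\qquad\forall\,\tau\in\R.
\end{equation}

{\it Step 2. The decay rate.} Burq's theorem now gives \eqref{decay}. For completeness we include the argument, following \cite{CS}. Let $\|U_0\|_{D(\cA)}=1$. Set $U(t)=e^{t\cA}U_0$ for $t\ge0$ and $U(t)=0$ for $t<0$. Fix a Schwartz function $\zeta$ with $\int_\R\zeta=1$ whose Fourier transform $\hat\zeta$ is supported in $[-1,1]$, and put $\zeta_N(t)=N\zeta(Nt)$ for $N\ge1$.

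Both $U$ and $U'$ are bounded by $C$ on $(0,\infty)$. Hence $\|U(t)-U(t-\sigma)\|_H\le C|\sigma|$ for all $t\ge1$ and $\sigma\in\R$, and so
\[
\|U(t)-(\zeta_N*U)(t)\|_H\le C/N,\qquad t\ge1.
\]
For $\eta>0$, the Fourier transform of $e^{-\eta t}U(t)$ is $(\eta+i\tau-\cA)^{-1}U_0$. Convolving with $\zeta_N$, inverting the transform and letting $\eta\to0$, we get by dominated convergence
\[
(\zeta_N*U)(t)=\frac1{2\pi}\int_{-N}^Ne^{it\tau}\,\hat\zeta(\tau/N)R(\tau)U_0\,d\tau .
\]
Integrate by parts once, using $R'=-iR^2$ and \eqref{all}. For some $C_1>0$, this gives
\[
\|U(t)\|_H\le\frac CN+\frac{Ce^{C_1N}}t,\qquad t\ge1,\ N\ge1.
\]
For $t\ge e^{2C_1}$, the choice $N=(\log t)/(2C_1)$ proves \eqref{decay}. For smaller $t$, it follows from the boundedness of the semigroup.
\end{proof}

\end{document}
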